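# Uniformly consistent estimation of the sparsity level via integral equations: the case of linear models with unknown design covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the number of nonzero coefficients in a Gaussian linear model can be estimated consistently, if nothing is known about the covariance of the covariates except bounds on its eigenvalues. Suppose there are $n$ observations and $p$ covariates. At most $s$ coefficients are nonzero, where $p^{1/2+\eta}\le s\le p^{1-\eta}$, and each of these has size at least $\lambda$ noise standard deviations. Put $\delta=s\ln(p/s)/n$.

(i) If $\delta\to\delta_0\in(0,\infty)$, consistency has a sharp threshold at $s\lambda^2=e^{2\delta_0}-1$. Counting the nonzero coefficients is then exactly as hard as locating them.

(ii) If $\delta\to0$, consistency is possible if and only if $s\lambda^2\gg s/(n\ln p)+\delta^2$. The exception is a narrow range of $\delta$, where our bounds differ by a factor of at most $(\ln\ln p)^2$.

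The rate in (ii) is also the squared minimax separation for testing sparsity $s$ against sparsity $2s$, where the known bounds differed by a factor $\ln^2p$. The main new tool is a bounded matrix, learned from $O(s\ln(p/s))$ observations, that inverts an arbitrary well-conditioned covariance matrix on sparse vectors.

## 1 Introduction

Jin (2008) and Chen (2019, 2025) estimate the proportion of false null hypotheses by solving a Lebesgue–Stieltjes integral equation. Their estimators can count effects that are too weak to be located. Section 6 of Chen (2025) asks for the analogue in regression: a consistent estimator of, or a test on, the *sparsity level* of a linear model with $p\gg n$ and a non-diagonal design. We answer this question for Gaussian designs with unknown covariance, and we show where an answer ceases to exist.

We observe $n$ independent copies of $(x,y)$, where

$$
y=x^\top\beta+\sigma\varepsilon,\qquad x\sim\mathcal N_p(0,\Sigma),\qquad \varepsilon\sim\mathcal N_1(0,1)\ \text{independent of }x .
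$$

The parameters $\beta\in\mathbb R^p$, $\sigma>0$ and $\Sigma$ are unknown. We assume only that $I\preceq\Sigma\preceq\kappa I$ for a known constant $\kappa>1$. The support of $\beta$ is $S$, and the sparsity level is $\varpi=|S|$.

*Estimation.* Let $\mathcal Q(s,\lambda)$ consist of the parameters with $\varpi\le s$ and $|\beta_j|\ge\lambda\sigma$ for all $j\in S$. The minimax risk is

$$
\mathcal R=\inf_{\hat\varpi}\ \sup_{\mathcal Q(s,\lambda)}\ s^{-1}\,\mathbb E|\hat\varpi-\varpi| .
$$

When $\varpi\asymp s$, an error of $o(s)$ is the ratio consistency used by Chen (2025).

*Testing.* The null hypothesis is $\varpi\le s$. The alternative is that $\varpi\le 2s$ and that $\beta$ lies at Euclidean distance at least $\rho\sigma$ from every $s$-sparse vector. Fix $\alpha\in(0,1)$. Let $\rho_*$ be the infimum of those $\rho$ for which some test has maximal type I and type II errors summing to at most $\alpha$.

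The closest earlier work is Carpentier and Verzelen (2021), which extends their study of the sequence model (2019). For $p^{1/2+\eta}\le s\le cn/\ln p$ and $p\ge n^{1+\eta}$, they prove $\rho_*^2\asymp s/(n\ln p)$ when $\Sigma=I$ and $\sigma$ is known. For unknown $\Sigma$ and $\sigma$ they obtain

$$
\frac{s}{n\ln p}\ \lesssim\ \rho_*^2\ \lesssim\ \frac{s\ln p}{n}, \tag{1}
$$

and leave the gap open; see their Table 2. The right side of (1) is the scale at which coefficients can be located. It was therefore not known whether counting is ever easier than locating when $\Sigma$ is unknown.

Other related work has different targets. Lopes (2013) estimates $\|\beta\|_1^2/\|\beta\|_2^2$ from designed measurements. Kong and Valiant (2018) estimate the explained variance when $\Sigma$ is unknown. Fan, Shen, Wang and Wu (2026) estimate the common law of i.i.d. coefficients.

### 1.1 The strategy via integral equations

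Chen (2025) suggests applying proportion estimators to the entries of $X\beta$. For Gaussian designs the law of these entries depends on $\beta$ only through $\beta^\top\Sigma\beta$. We work instead with one statistic per covariate, obtained by debiasing a pilot estimator.

The usual debiasing matrix is fitted to the sample on which it is applied (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). It leaves a small bias in each of the $p$ coordinates, and the sum of these biases can exceed $s$. We learn a matrix that inverts the *population* covariance on sparse vectors, and apply it to fresh data. The resulting statistics have Gaussian errors, which the integral equation removes, and a bias of small total size.

### 1.2 Main contributions and summary of results

Throughout, $\eta\in(0,1/4)$ is fixed, $p\to\infty$ and $p^{1/2+\eta}\le s\le p^{1-\eta}$. We write

$$
\ell=\ln p,\qquad \ell_0=\ln(p/s),\qquad \delta=\frac{s\ell_0}{n},\qquad \Delta=\frac{s}{n\ell}+\delta^2,
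$$

and assume $\delta=O(1)$. The two terms of $\Delta$ cross at $\delta\asymp\ell^{-2}$. The following condition excludes a narrow range around the crossing.

**C1)** Either $\delta\le\ell^{-2-\eta}$ or $\delta\ge\ell^{-2}(\ln\ell)^2$.

**Theorem 1.** *The following hold for every $\kappa>1$.*

(a) *Let $\delta\to\delta_0\in(0,\infty)$. If $\liminf s\lambda^2>e^{2\delta_0}-1$, then $\mathcal R\to0$, and $S$ itself can be estimated with $o(s)$ errors. If $\limsup s\lambda^2<e^{2\delta_0}-1$, then $\liminf\mathcal R>0$.*

(b) *Let $\delta\to0$ and assume C1. Then $\mathcal R\to0$ if and only if $s\lambda^2/\Delta\to\infty$.*

(c) *There is $c_0=c_0(\kappa,\eta)>0$ such that, if $\delta\le c_0$ and C1 holds, then*

$$
\rho_*^2\ \asymp\ \frac{s}{n\ln p}+\Big(\frac{s\ln p}{n}\Big)^2 .
$$

*Without C1, the lower bounds in (b) and (c) remain valid, and the upper bounds hold with $\Delta(\ln\ln p)^2$ in place of $\Delta$.*

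The theorem has three consequences.

* Neither side of (1) is the right rate in general. The true rate moves from the left side to the right side as $s$ grows from about $n/\ln^3p$ to $n/\ln p$.
* Locating most of $S$ requires $s\lambda^2\gtrsim\delta$, even when $\Sigma=I$. Counting is therefore easier than locating whenever $\delta\to0$.
* The advantage disappears completely, down to the constant, once $\delta$ is of order one. This happens however close $\kappa$ is to $1$.

The threshold in (a) can be written as $n=2s\ln(p/s)/\ln(1+s\lambda^2)$. Reeves, Xu and Zadik (2019) found this expression for recovering very sparse binary vectors under isotropic designs. What is new in (a) is that below this threshold even the single number $\varpi$ cannot be estimated.

### 1.3 Notations and conventions

Constants $c,C>0$ may change between occurrences. They may depend on $\kappa$, $\eta$ and other fixed quantities. We use $|\cdot|$ for the Euclidean norm and for cardinality, and $\|\cdot\|$ for the operator norm. A subscript $T$ restricts to the coordinates in $T$. We set

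$$
\|A\|_{\rm sp}=\sup\{u^\top Av:\ |u|=|v|=1,\ u\text{ and }v\text{ are }4s\text{-sparse}\}.
$$

"With high probability" means with probability tending to one. In the upper bounds, all stochastic statements are uniform in the parameters.

### 1.4 Organization of article

Section 2 introduces the two tools. Section 3 gives the constructions, Section 4 the lower bounds, and Section 5 a discussion. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Discriminant and matching functions

The function of Jin (2008) for the triangular density is

$$
u(x)=1-\int_{-1}^1(1-|\xi|)\cos(\xi x)\,d\xi .
$$

It satisfies $0\le u\le1$, $u(x)\le x^2/12$ and $1-u(x)\le4/x^2$. We need a discriminant function that is flatter at the origin, and we obtain one by the standard device of majority amplification. For an integer $r\ge2$ put

$$
\Psi_r=\sum_{k=r}^{2r-1}\binom{2r-1}{k}u^k(1-u)^{2r-1-k}.
$$

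The union bound for a binomial tail gives $\Psi_r\le(4u)^r$ and $1-\Psi_r\le\{4(1-u)\}^r$. Hence

$$
0\le\Psi_r(x)\le\min(1,|x|)^{2r},\qquad 1-\Psi_r(x)\le(4/|x|)^{2r}. \tag{2}
$$

Expanding the products gives $\Psi_r(x)=\int\cos(\xi x)\,\Lambda_r(d\xi)$ for a signed measure $\Lambda_r$ on $[-2r,2r]$ of total variation at most $9^r$. The matching function

$$
K_{r,\tau}(x;v)=\int\cos(\xi x/\tau)\,e^{v\xi^2/(2\tau^2)}\,\Lambda_r(d\xi)
$$

solves the integral equation $\mathbb EK_{r,\tau}(Z;v)=\Psi_r(\mu/\tau)$ for $Z\sim\mathcal N_1(\mu,v)$.

### 2.2 Inverting an unknown covariance matrix on sparse vectors

Take $1/4$-nets of the unit spheres on all supports of size $4s$. This gives a finite set $\mathcal M$ of pairs of unit vectors with

$$
\ln|\mathcal M|\le Cs\ell_0,\qquad \|A\|_{\rm sp}\le2\max_{(u,v)\in\mathcal M}u^\top Av\quad\text{for all }A .
$$

Let $n_0=\lfloor n/4\rfloor$ and $M_1=0$. For $i=1,\dots,n_0$, choose $\Sigma_i$ with $I\preceq\Sigma_i\preceq\kappa I$ to minimize

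$$
\Phi_i=\sum_{(u,v)\in\mathcal M}\exp\Big\{\sqrt\delta\sum_{k\le i}u^\top M_k(x_kx_k^\top-\Sigma_k)v\Big\},
$$

breaking ties by least Frobenius norm. Then set

$$
M_{i+1}=M_i+\kappa^{-1}(I-M_i\Sigma_i). \tag{3}
$$

The output is the average $M=n_0^{-1}\sum_{i\le n_0}M_i$.

**Theorem 2.** *If $\delta\le c_0$, then $\|M\|\le1$, and with high probability $\|M\Sigma-I\|_{\rm sp}\le C\sqrt\delta$.*

No sparsity of $\Sigma$ or $\Sigma^{-1}$ is assumed, and $n$ may be much smaller than $p$. The iterates $M_i$ need not converge. The construction combines two classical ideas: averaging of iterates (Polyak and Juditsky, 1992), and approachability by an exponential potential (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006).

## 3 Constructions for linear models

### 3.1 The case of small $\delta$

Construction I uses four disjoint subsamples of size $n_0$.

1. From the first, compute the least squares estimator $\tilde\beta$ over $2s$-sparse vectors.
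2. From the second, compute the matrix $M$ of Theorem 2.
3. From the third, written $(X,\mathbf y)$, compute
$$
\mathbf e=\mathbf y-X\tilde\beta,\qquad z=(n_0\tilde\beta+MX^\top\mathbf e)/|\mathbf e| .
$$
4. From the fourth, compute $\hat v_j=n_0^{-1}\sum_i(Mx_i)_j^2$.

Define $N(r,\tau)=\sum_{j=1}^pK_{r,\tau}(z_j;\hat v_j)$. For a tuning parameter $L$, put

$$
r=\begin{cases}1+\lceil3/\eta\rceil,&\delta\le\ell^{-2-\eta},\\ 1+\lceil\ln(1/\delta)\rceil,&\text{otherwise},\end{cases}
\qquad \tau=L\Big(\sqrt{\delta\ell}+\frac r{\sqrt\ell}\Big),\qquad \bar\Delta=\frac{r^2s}{n\ell}+\delta^2 .
$$

Then $r=O(\ln\ell)$ and $s\tau^2/n\asymp L^2\bar\Delta$. We always have $\bar\Delta\le C\Delta(\ln\ell)^2$. Since $s/(n\ell)\asymp\delta/\ell^2$, condition C1 gives $\bar\Delta\asymp\Delta$.

The estimator $\hat\varpi$ is $N(r,\tau)$ truncated to $[0,s]$. The test combines the scales $\tau_i=2^i\tau$, $i\ge0$. Set

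$$
N_i=\begin{cases}N(r+i,\tau_i),&\tau_i\le\ell,\\ |\{j:|z_j|\ge2\tau_i\}|,&\tau_i>\ell,\end{cases}
\qquad W=\sum_{i\ge0}\tau_i^2\,(N_i-s)_+ ,
$$

and reject when $W>s\tau^2$.

**Theorem 3.** *Let $\delta\le c_0$.*

(i) *If $L\to\infty$ and $L^2\bar\Delta=o(s\lambda^2)$, then $\sup_{\mathcal Q(s,\lambda)}\mathbb E|\hat\varpi-\varpi|=o(s)$.*

(ii) *If $L$ is a large constant and $\rho^2\ge C\bar\Delta$ for a large constant $C$, then both error probabilities of the test tend to zero uniformly.*

If $\Sigma$ is known, we may take $M=\Sigma^{-1}$, $r=2$ and $\tau=2L/\sqrt\ell$. The same proof then gives the rate $s/(n\ell)$. So the term $\delta^2$ is the price of not knowing $\Sigma$, and not knowing $\sigma$ costs nothing in rate.

### 3.2 The case of $\delta$ of order one

Construction II is penalized least squares. Let ${\rm RSS}(T)$ be the residual sum of squares of the regression on the covariates in $T$. Let $\hat S$ minimize

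$$
\tfrac n2\ln{\rm RSS}(T)+(1+\epsilon_0)\,\ell_0|T|\qquad\text{over }|T|\le s. \tag{4}
$$

**Theorem 4.** *Let $\delta\to\delta_0\in(0,\infty)$ and $\liminf s\lambda^2>e^{2\delta_0}-1$. If $\epsilon_0>0$ is small enough, then $\sup_{\mathcal Q(s,\lambda)}\mathbb E|\hat S\triangle S|=o(s)$.*

Results of this kind are known for isotropic designs (Reeves and Gastpar, 2012; Reeves, Xu and Zadik, 2019). We include a short proof that covers unknown $\Sigma$ and $\sigma$.

## 4 Lower bounds

**Theorem 5.** *Assume one of the following.*

(A) $s\lambda^2=O(s/(n\ell))$.

(B) $\delta\to0$ *and* $s\lambda^2=O(\delta^2)$.

(C) $\delta\to\delta_0\in(0,\infty)$ *and* $\limsup s\lambda^2<e^{2\delta_0}-1$.

*Then there are priors $\Pi_0,\Pi_1$ and numbers $\varpi_0,\varpi_1\in[0,s]$, with $\varpi_1-\varpi_0\ge cs$, that have the following properties.*

1. *Under $\Pi_i$, the parameter lies in $\mathcal Q(s,\lambda)$ with high probability, and $\varpi=\varpi_i+o_P(s)$.*
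2. *The total variation distance between the two laws of the data tends to zero.*
3. *Under both priors $\sigma\le1$, and a fixed set of at least $p/3$ covariates is independent of $y$ and of all other covariates.*

Case (A) uses $\Sigma=I$. It is the counterpart for estimation of the lower bound of Carpentier and Verzelen (2021).

Cases (B) and (C) use *suppressor variables*, which are covariates uncorrelated with $y$ that still have nonzero coefficients. Each suppressor is a weak measurement of a hidden variable $h$, and $h$ depends on the support of a second group of coefficients. We show that, below the threshold for locating the second group, two posterior draws of the sample values of $h$ are nearly orthogonal. The data then reveal only finitely many moments of the suppressors' coefficients, and these moments do not determine their number.

Cai and Guo (2017) use a single covariate correlated with a hidden sparse combination to bound the length of confidence intervals when $s\ll\sqrt p$. Here there are of order $s\gg\sqrt p$ such covariates and the data are far from pure noise, so a different argument is needed.

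## 5 Discussion

Theorem 1 gives the uniform consistency classes for the sparsity level when $n\gtrsim s\ln p$, with the exact constant when $n\asymp s\ln p$. It leaves three things unsettled.

First, a factor of at most $(\ln\ln p)^2$ remains in the range excluded by C1.

Second, the bounds (1) were proved for all alternatives allowing at least $2s$ nonzero coefficients. Our lower bound applies to all of these by monotonicity. Our upper bound does not cover alternatives with many more than $s$ nonzero coefficients.

Third, both constructions search over all sparse supports. We do not know whether Theorem 2 has a version that runs in polynomial time.

## Appendix A. Some auxiliary results

### A.1 Proof of Theorem 2

We have $M_{i+1}=M_i(I-\Sigma_i/\kappa)+I/\kappa$ and $\|I-\Sigma_i/\kappa\|\le1-1/\kappa$. By induction $\|M_i\|\le1$, so $\|M\|\le1$. Summing (3) gives $\sum_i(I-M_i\Sigma_i)=\kappa M_{n_0+1}$, and therefore

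$$
n_0(M\Sigma-I)=\sum_iM_i(\Sigma-x_ix_i^\top)+\sum_iM_i(x_ix_i^\top-\Sigma_i)-\kappa M_{n_0+1}. \tag{5}
$$

The matrix $M_i$ is a function of $x_1,\dots,x_{i-1}$. Given these, $u^\top M_i(x_ix_i^\top-\Sigma)v$ is a centered product of two jointly Gaussian variables with variances at most $\kappa$. For $\delta\le c_0$ it follows that

$$
\mathbb E\big[\exp\{\pm\sqrt\delta\,u^\top M_i(x_ix_i^\top-\Sigma)v\}\mid x_1,\dots,x_{i-1}\big]\le e^{C\delta}. \tag{6}
$$

The true $\Sigma$ is a feasible choice of $\Sigma_i$, so $\Phi_i$ is at most its value at that choice. By (6), $\mathbb E\Phi_i\le e^{C\delta}\,\mathbb E\Phi_{i-1}$. Thus

$$
\mathbb E\Phi_{n_0}\le|\mathcal M|e^{Cn\delta}\le e^{C'n\delta}.
$$

By Markov's inequality, the second sum in (5) has $\|\cdot\|_{\rm sp}$-norm at most $Cn\sqrt\delta$ with high probability. The same bound for the first sum follows from (6) and a union bound over $\mathcal M$. The last term has norm at most $\kappa$. ∎

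The argument for the first sum, with $M_i$ replaced by $I$, also gives with high probability

$$
\|n_0^{-1}X^\top X-\Sigma\|_{\rm sp}\le C\sqrt\delta \tag{7}
$$

for a subsample $X$ of size $n_0$.

### A.2 Moment matching

Moment matching goes back to Lepski, Nemirovski and Spokoiny (1999). The Chebyshev construction below follows Wu and Yang (2019).

**Lemma 1.** *Let $J\ge1$ be an integer and $B\ge2$. There are probability measures $G_0,G_1$ on $\{0\}\cup\{1\le|x|\le B\}$, with at most $2J+2$ nonzero atoms in all, that share their first $2J$ moments and satisfy*

$$
G_1(\{0\})=0,\qquad G_0(\{0\})\ge\Big(\frac{B-1}{B+1}\Big)^J .
$$

*Proof.* Let $t_0,\dots,t_J$ be the extremal points of the Chebyshev polynomial $T_J$ transferred to $[1,B^2]$. Let $l_0,\dots,l_J$ be the corresponding Lagrange polynomials. The numbers $l_k(0)$ alternate in sign, so

$$
\sum_k|l_k(0)|=T_J\Big(\frac{B^2+1}{B^2-1}\Big)\le\Big(\frac{B+1}{B-1}\Big)^J .
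$$

Consider the signed measure with mass $1$ at $0$ and mass $-l_k(0)/2$ at each of $\pm\sqrt{t_k}$. It annihilates all polynomials of degree at most $2J$. Let $G_0$ and $G_1$ be its normalized positive and negative parts. ∎

For $\pi\in(0,1)$, let $\bar G_i$ be the law of a variable that is drawn from $G_i$ with probability $\pi$ and is zero otherwise.

**Lemma 2.** *Let $(D,H)$ be a random pair with $H\sim\mathcal N_n(0,\vartheta^2I)$ and $B^2\vartheta^2\le1/8$. Let $Y=mH+\xi$, where $m\sim\bar G_i$, $\xi\sim\mathcal N_n(0,I)$ and $(D,H)$ are independent. Let $H'$ be a conditionally independent copy of $H$ given $D$, and put $R=\langle H,H'\rangle$. For every $R_0>0$, the total variation distance $d_{\rm TV}$ between the laws of $(D,Y)$ for $i=0,1$ satisfies*

$$
d_{\rm TV}^2\le\frac{(B^2R_0)^{2J}}{(2J)!}\,e^{B^2R_0}+\Pr(|R|>R_0)^{1/2}\,e^{2nB^2\vartheta^2}.
$$

*Proof.* Put $\Gamma=\bar G_0-\bar G_1$. Given $D$, the difference between the two densities of $Y$ with respect to $\mathcal N_n(0,I)$ is

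$$
\mathbb E\Big[\int e^{m\langle H,y\rangle-m^2|H|^2/2}\,\Gamma(dm)\ \Big|\ D\Big].
$$

The Cauchy–Schwarz inequality and a Gaussian integration give

$$
4d_{\rm TV}^2\le\mathbb E\iint e^{mm'R}\,\Gamma(dm)\Gamma(dm').
$$

The measure $\Gamma$ has total variation at most $2$, and its moments of orders $0,\dots,2J$ vanish. On $\{|R|\le R_0\}$, Taylor's formula yields the first term of the bound. On the complement, bound the double integral by $4e^{B^2|R|}$. Then apply the Cauchy–Schwarz inequality and

$$
\mathbb Ee^{2B^2|R|}\le\mathbb Ee^{2B^2|H|^2}\le e^{4nB^2\vartheta^2}.\qquad∎
$$

## Appendix B. Proofs related to Construction I

In this appendix we assume only $\varpi\le2s$ and $\delta\le c_0$.

### B.1 Reduction to a Gaussian sequence

**Lemma 3.** *We can write $z=\mu+Mg+e'$ with $\mu=\nu\beta+b$. Here $g\sim\mathcal N_p(0,\Sigma)$ is independent of $(\mu,M,\hat v)$, and $|e'|=O_P(1)$. There is a constant $C_1$ such that, with $\tau_*=C_1\sqrt{\delta\ell}$ and with high probability,*

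$$
\nu\ge c\sqrt n/\sigma,\qquad\max_{|T|\le2s}|b_T|^2\le s\tau_*^2,\qquad|b|^2\le s\tau_*^2/\delta. \tag{8}
$$

*Proof.* The vector $d=\beta-\tilde\beta$ is $4s$-sparse. On the first subsample, the least squares property gives

$$
|Xd|\le2\sigma\max_{|T|=4s}|P_T\boldsymbol\varepsilon|,
$$

where $P_T$ projects onto the span of the columns in $T$. With high probability the maximum is at most $C\sqrt{s\ell_0}$, by a union bound for $\chi^2$ variables. By (7), $|Xd|^2\ge n_0|d|^2/2$. Hence $|d|\le C\sigma\sqrt\delta$.

Now consider the third subsample. As in Carpentier and Verzelen (2021), we condition on its residuals. Put $\omega^2=\sigma^2+d^\top\Sigma d\asymp\sigma^2$. Then $x_i-\Sigma d\,e_i/\omega^2$ is independent of $e_i$ and has covariance $\Sigma-\Sigma dd^\top\Sigma/\omega^2$. With an auxiliary $\zeta\sim\mathcal N_1(0,1)$, we obtain

$$
X^\top\mathbf e/|\mathbf e|=(|\mathbf e|/\omega^2-\zeta/\omega)\,\Sigma d+g .
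$$

Here $g\sim\mathcal N_p(0,\Sigma)$ is independent of $\mathbf e$ and of the other subsamples. The representation of $z$ follows with

$$
\nu=n_0/|\mathbf e|,\qquad b=\nu(M\Sigma-I)d,\qquad e'=(|\mathbf e|/\omega^2-\nu-\zeta/\omega)\,M\Sigma d .
$$

Since $|\mathbf e|^2/\omega^2\sim\chi^2_{n_0}$, we have $\nu\asymp\sqrt n/\sigma$ with high probability, and $|e'|=O_P(|d|/\omega)=O_P(1)$. Theorem 2 gives $|b_T|^2\le Cn\delta^2$ and $|b|^2\le Cn\delta$. Finally, $n\delta\le s\ell$. ∎

Let $L\ge3C_1$. We claim that $(\tau_*/\tau)^{2r-2}\le\delta$. If $\delta\le\ell^{-2-\eta}$, this follows from $(\tau_*/\tau)^2\le\delta\ell^2\le\delta^{\eta/3}$. Otherwise it follows from $\tau_*/\tau\le1/3$.

By (8), every $|b_j|$ other than the $s$ largest is at most $\tau_*$. Treating the $s$ largest separately, we get

$$
\sum_jb_j^2\min(1,|b_j|/\tau)^{2r-2}\le2s\tau_*^2. \tag{9}
$$

### B.2 Bounding the stochastic error

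**Lemma 4.** *Let $(r',\tau')$ range over at most $\ell$ pairs with $2\le r'\le C\ln\ell$ and $r'/\tau'\le\sqrt\ell/L$. If $L$ exceeds a large constant, then*

$$
\max_{(r',\tau')}\Big|N(r',\tau')-\sum_j\Psi_{r'}(\mu_j/\tau')\Big|=O_P(sp^{-\eta/2}).
$$

*Proof.* Put $v_j=(M\Sigma M^\top)_{jj}\le\kappa$. With high probability $\max_j|\hat v_j-v_j|\le C\sqrt{\ell/n}$. We work on this event and on (8).

Write $K=K_{r',\tau'}$ and $\psi=\Psi_{r'}(\cdot/\tau')$. Their frequencies are at most $2\sqrt\ell/L$, and $9^{r'}=p^{o(1)}$. So $|\partial_xK(x;\hat v_j)|\le p^{\eta/4}$ for large $L$.

Deleting $e'$ from $z$ therefore changes $N(r',\tau')$ by at most $p^{1/2+\eta/4}|e'|$. By the Gaussian Poincaré inequality, the conditional variance of $\sum_jK(\mu_j+(Mg)_j;\hat v_j)$ is at most $\kappa p^{1+\eta/2}$.

For the conditional mean, expand the factor $\exp\{(\hat v_j-v_j)\xi^2/(2\tau'^2)\}$ under the integral. The $j$th summand has mean

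$$
\psi(\mu_j)-\tfrac12(\hat v_j-v_j)\psi''(\mu_j)+O(p^{o(1)}/n).
$$

The function $\psi$ vanishes to order four at $0$, and its second and fourth derivatives are bounded by $p^{o(1)}$. Hence $|\psi''(x)|\le p^{o(1)}\min(1,x^2)$. Also

$$
\sum_j\min(1,\mu_j^2)\le2s+|b|^2\le Cs\ell .
$$

Since $n\ge s\ge\sqrt p$, the total error in the mean is at most $p^{o(1)}(s/\sqrt n+p/n)\le p^{1/2+o(1)}$.

Summed over the pairs, all the errors are $O_P(\ell\, p^{1/2+\eta/4})$. This suffices because $s\ge p^{1/2+\eta}$. ∎

### B.3 Proof of Theorem 3

(i) By Lemma 4 it is enough to show $\sum_j\Psi_r(\mu_j/\tau)=\varpi+o_P(s)$.

By (2) and (9), the coordinates outside $S$ contribute at most $2s\tau_*^2/\tau^2=O(s/L^2)$. The same bound holds for the number of $j$ with $|b_j|>\tau$. Every other $j\in S$ has

$$
|\mu_j|/\tau\ge c\sqrt n\,\lambda/\tau-1\to\infty,
$$

so it contributes $1-o(1)$ by (2). The truncated estimator is bounded by $s$, and convergence in mean follows.

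(ii) Lemma 4 applies to the pairs $(r+i,\tau_i)$ with $\tau_i\le\ell$, because $r+i\le2^ir$ and $i=O(\ln\ell)$. For the remaining scales we use that $\max_j|z_j-\mu_j|\le\ell$ with high probability. Together with (2), this gives for all $i\ge0$

$$
(1-16^{-i-2})\,|\{j:|\mu_j|\ge16\tau_i\}|-E_i\ \le\ N_i\ \le\ \sum_j\min(1,|\mu_j|/\tau_i)^{2r}+E_i. \tag{10}
$$

Here $E_i\ge0$, $E_i=0$ when $\tau_i>\ell$, and

$$
\sum_i\tau_i^2E_i=O_P(\ell^2sp^{-\eta/2})=o_P(s\tau^2).
$$

*Null hypothesis.* Summing geometric series gives, for $x\ge0$,

$$
\sum_i\tau_i^2\min(1,x/\tau_i)^{2r}\le3x^2\min(1,x/\tau)^{2r-2}.
$$

The coordinates in $S$ contribute at most $s$ to the right side of (10). By (9), $W\le6s\tau_*^2+o_P(s\tau^2)$. Since $\tau_*\le\tau/3$, this is below $s\tau^2$ with high probability.

*Alternative hypothesis.* Let $a_1\ge\dots\ge a_{2s}$ be the values $|\mu_j|$, $j\in S$, completed by zeros. Let $n_i=|\{j:a_j\ge16\tau_i\}|\le2s$. By (10), with high probability,

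$$
W\ \ge\ \sum_i\tau_i^2(n_i-s)_+-s\tau^2\ =\ \sum_{j>s}\ \sum_{i:\,16\tau_i\le a_j}\tau_i^2-s\tau^2\ \ge\ 2^{-10}\sum_{j>s}a_j^2-2s\tau^2 .
$$

The quantity $(\sum_{j>s}a_j^2)^{1/2}$ is the distance from $\mu_S$ to the $s$-sparse vectors. By (8) it is at least $c\sqrt n\,\rho-\sqrt s\,\tau_*$. Thus $W>s\tau^2$ as soon as $n\rho^2\ge Cs\tau^2$, and this holds when $\rho^2/\bar\Delta$ is large enough. ∎

## Appendix C. Proofs related to Construction II

*Proof of Theorem 4.* Choose constants $\Lambda$ and $\epsilon_0>0$ such that, for large $p$, $s\lambda^2\ge\Lambda$ and $\ln(1+\Lambda)\ge2\delta(1+2\epsilon_0)$. Put $\epsilon=\ell_0^{-1/4}$, so that $s=o(n\epsilon^2)$.

Since $\Sigma\succeq I$, we can write $X=\Xi+X'$, where $\Xi$ has independent standard normal entries and is independent of $X'$. For $|T|\le s$ define

$$
m=|S\setminus T|,\qquad f=|T\setminus S|,\qquad v=\sigma^2+|\beta_{S\setminus T}|^2,\qquad e=v^{-1/2}(\Xi_{S\setminus T}\beta_{S\setminus T}+\sigma\boldsymbol\varepsilon).
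$$

Then $e\sim\mathcal N_n(0,I)$, and ${\rm RSS}(T)=v|P_T^\perp(e+w)|^2$ for a vector $w$ such that $(P_T,w)$ is independent of $e$.

There are at most $2^s$ different vectors $e$. With high probability they all satisfy $|e|^2\ge(1-\epsilon)n$.

For $x>0$, the indicator of the event $\{{\rm RSS}(T)\le xnv,\ |e|^2\ge(1-\epsilon)n\}$ is at most

$$
\exp\Big\{\frac n2-\frac{|P_T^\perp(e+w)|^2}{2x}+\frac{1-\epsilon}2\big(|e|^2-(1-\epsilon)n\big)\Big\}.
$$

Integrate against the density of $e$, and bound the remaining factor $e^{-\epsilon|e|^2/2}$ by $e^{-\epsilon|P_Te|^2/2}$. This shows that the event has probability at most

$$
e^{\epsilon n}\,x^{(n-|T|)/2}\,\epsilon^{-|T|/2}.
$$

Take $x=\exp(-2f\ell_0/n-6\epsilon)$, which is bounded away from zero. The probability is then at most $\exp(-f\ell_0-\epsilon n)$ for large $p$. The number of sets $T$ with a given $f$ is at most $2^s\binom pf\le\exp(f\ell_0+2s)$. So, with high probability and for all $T$ at once,

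$$
\frac n2\ln\frac{{\rm RSS}(T)}{n\sigma^2}\ \ge\ \frac n2\ln\Big(1+\frac{\Lambda m}s\Big)-f\ell_0-3\epsilon n\ \ge\ (1+2\epsilon_0)m\ell_0-f\ell_0-3\epsilon n .
$$

The second inequality uses the concavity of the logarithm.

Also ${\rm RSS}(S)=n\sigma^2(1+o_P(1))$ and $|T|-|S|=f-m$. Hence the criterion (4) at $T$ exceeds its value at $S$ by at least $\epsilon_0(m+f)\ell_0-o_P(n)$. Since $n\asymp s\ell_0$, the minimizer has $m+f=o_P(s)$. Convergence in mean follows from $m+f\le2s$. ∎

## Appendix D. Proofs related to the lower bounds

Let $I_1,I_2$ be disjoint sets of $\lfloor p/3\rfloor$ covariates each. The remaining covariates are independent noise. The class $\mathcal Q(s,\lambda)$ shrinks as $\lambda$ grows, so we are free to increase $\lambda$ within each case.

### D.1 Proof of Theorem 5 in case (A)

We may assume $n\lambda^2=C_0/\ell$. Take $\Sigma=I$, $\sigma=1$ and $\beta_j=\lambda m_j$ for $j\in I_2$, with all other coefficients zero. Under $\Pi_i$ the $m_j$ are independent with law $\bar G_i$, where

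$$
\pi=s/(2|I_2|),\qquad J=\lceil\ell\rceil,\qquad B=\ell/\sqrt{20C_0}.
$$

By Lemma 1, $G_0(\{0\})$ is bounded away from zero. Property 1 follows from binomial concentration, and property 3 is clear.

For property 2, change the laws of the $m_j$ one at a time. At step $j$, apply Lemma 2 with

$$
D=(X,\beta_{-j}),\qquad H=\lambda X_j,\qquad Y=\mathbf y-X_{-j}\beta_{-j},\qquad R_0=2n\lambda^2 .
$$

The data are a function of $(D,Y)$. Here $R=\lambda^2|X_j|^2$, so $\Pr(R>R_0)\le e^{-cn}$. Moreover $B^2R_0\le J/10$. Thus

$$
d_{\rm TV}^2\le(e/20)^{2J}e^{J/10}+e^{-cn/2}e^{J/10}\le p^{-3}
$$

for large $p$. There are fewer than $p$ steps, so the total distance tends to zero. ∎

### D.2 The suppressor model for cases (B) and (C)

Fix a small $\epsilon\in(0,1/20)$ with $1+\epsilon<\kappa$, and put $s_1=\lfloor(1-\epsilon)s\rfloor$. We choose $a\in(0,1)$ as follows and write $\bar a=\sqrt{1-a^2}$.

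* In case (B), assume $s\lambda^2=C_0\delta^2$ and set $a^2=\delta$.
* In case (C), assume $s\lambda^2=\Lambda$ for a constant $\Lambda<e^{2\delta_0}-1$, and set $a^2/\bar a^2=(1+\epsilon)\Lambda$.

Put $\vartheta=2\lambda/a$. In both cases $a$ stays away from $1$. For small $\epsilon$ and large $p$,

$$
\frac{a^2}{\bar a^2}\ge(1+\epsilon)s\lambda^2,\qquad\frac n2\ln\frac1{\bar a^2}\le(1-4\epsilon)s_1\ell_0,\qquad n\vartheta^2\le C\ell_0. \tag{11}
$$

The last inequality also gives $\vartheta^2\le C/s$.

Let $w\in\mathbb R^{I_1}$ equal $s_1^{-1/2}$ on a uniformly random set of $s_1$ coordinates, and zero elsewhere. Independently, let $v_j=\vartheta m_j$ for $j\in I_2$. Under $\Pi_i$ the $m_j$ are independent with law $\bar G_i$, where $B=2$ and $\pi=\gamma s/|I_2|$. The constant $\gamma\le\epsilon/2$ will be small, and the constant $J$ will be large.

Given $\theta=(w,v)$, generate one observation from independent standard Gaussian $x^{(1)}\in\mathbb R^{I_1}$, $\xi\in\mathbb R^{I_2}$ and $\varepsilon\in\mathbb R$ by

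$$
y=a\,w^\top x^{(1)}+\bar a\,\varepsilon,\qquad h=\frac{w^\top x^{(1)}-ay}{\bar a},\qquad x^{(2)}=\xi+h\,v. \tag{12}
$$

Then $h=\bar a\,w^\top x^{(1)}-a\varepsilon$, and $y$ and $h$ are independent standard normal variables.

Put $Q=1+a^2|v|^2$. Conditioning $\varepsilon$ on $\xi-a\varepsilon v$ shows that the regression of $y$ on $x$ has

$$
\beta^{(1)}=a\Big(1+\frac{\bar a^2|v|^2}{Q}\Big)w,\qquad\beta^{(2)}=-\frac{a\bar a}{Q}\,v,\qquad\sigma^2=\frac{\bar a^2}{Q}.
$$

So $\beta$ and $\theta$ have the same support. The covariance of $x$ is within $|v|+|v|^2$ of $I$ in operator norm.

Except with probability $e^{-cs}$, the vector $v$ has at most $2\gamma s$ nonzero entries. In that case $\varpi\le s$ and $|v|^2\le C\gamma$.

Finally, multiply all covariates by $\sqrt{1+\epsilon}$. For small $\gamma$, their covariance then lies between $I$ and $\kappa I$. The nonzero values of $|\beta_j|/\sigma$ are at least $a/\{\bar a\sqrt{(1+\epsilon)s_1}\}\ge\lambda$ on $I_1$, and at least $a\vartheta/2=\lambda$ on $I_2$. This proves properties 1 and 3, with

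$$
\varpi_1-\varpi_0=\gamma s\,G_0(\{0\})\ge\gamma3^{-J}s .
$$

The rescaling does not affect total variation, so from now on we work with (12).

### D.3 Two posterior draws are nearly orthogonal

Delete one covariate from $I_2$, and let each remaining $m_j$ have law $\bar G_0$ or $\bar G_1$. Let $D$ be the resulting data, and let $\theta'=(w',v')$ be a draw from the posterior given $D$. Put

$$
\mathbf h=(X_{I_1}w-a\mathbf y)/\bar a,\qquad\mathbf h'=(X_{I_1}w'-a\mathbf y)/\bar a,\qquad c_1=\epsilon^2\eta/3 .
$$

**Lemma 5.** *Let $\gamma$ be small enough. For every fixed $J$ and all large $p$, the event $A=\{|\langle\mathbf h,\mathbf h'\rangle|>np^{-c_1}\}$ has probability at most $\exp(-p^{c_1})$.*

The proof bounds the normalizing constant of the posterior from below by a change of measure. This is the planting argument of Achlioptas and Coja-Oghlan (2008).

*Proof.* Let $\mathbb E_*$ be the expectation under which all entries of the data are independent standard normal. Let $L_\theta$ be the likelihood ratio of the data with respect to that law. The law of $(y,x_T)$ depends on $\theta$ only through $\theta_T$. We write $L_{\theta_T}$ for the likelihood ratio of $(\mathbf y,X_T)$.

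**Step 1: information in a set of covariates.** Let $|T\cap I_2|\le2\gamma s$, and put $\alpha_1=|w_T|$ and $\alpha_2=|v_T|$. Then

$$
\alpha_1^2\le|T|/s_1,\qquad\alpha_1^2+\alpha_2^2\le C|T|/s,\qquad\alpha_2^2\le C\gamma,\qquad n\alpha_2^2\le C\gamma s\ell_0. \tag{13}
$$

The covariance of $(y,x_T)$ is $I+E$. In the orthonormal directions of $y$, $w_T$ and $v_T$,

$$
E=\begin{pmatrix}0&a\alpha_1&0\\ a\alpha_1&0&\bar a\alpha_1\alpha_2\\0&\bar a\alpha_1\alpha_2&\alpha_2^2\end{pmatrix},
$$

and $E$ vanishes on their orthogonal complement. For small $\gamma$, $\|E\|$ stays below a constant less than $1$. We have

$$
\det(I+tE)=(1+t\alpha_2^2)(1-t^2a^2\alpha_1^2)-t^2\bar a^2\alpha_1^2\alpha_2^2 .
$$

For $|t|\le1$, the convexity of $x\mapsto-\ln(1-x)$ then gives

$$
-\ln\det(I+tE)\le-t\alpha_2^2+t^2\big\{\alpha_1^2\ln(1/\bar a^2)+C\alpha_2^2(\alpha_1^2+\alpha_2^2)\big\}.
$$

A Gaussian integration gives

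$$
\mathbb E_*L_{\theta_T}^{1+\epsilon}=\det(I+E)^{-n\epsilon/2}\det(I-\epsilon E)^{-n/2}.
$$

Apply the determinant bound with $t=1$ and $t=-\epsilon$. The linear terms cancel. By (11) and (13), for small $\gamma$,

$$
\ln\mathbb E_*L_{\theta_T}^{1+\epsilon}\le\epsilon(1+\epsilon)(1-4\epsilon+C\gamma)\,\ell_0|T|\le\epsilon(1-2\epsilon)\,\ell_0|T| .
$$

Hölder's inequality now gives, for any two parameters,

$$
\mathbb E_\theta L_{\theta'_T}^{\epsilon}=\mathbb E_*\big[L_{\theta_T}L_{\theta'_T}^\epsilon\big]\le\exp\{\epsilon(1-2\epsilon)\ell_0|T|\}. \tag{14}
$$

**Step 2: reduction to a fractional moment.** Let $\Pi$ be the prior, and set

$$
Z=\int L_{\theta'}\,\Pi(d\theta'),\qquad Z_A=\int 1_AL_{\theta'}\,\Pi(d\theta'),\qquad k_0=sp^{-3c_1}.
$$

Then $\Pr(A)=\mathbb E[Z_A/Z]$. Also

$$
\Pr(Z<e^{-k_0})=\mathbb E_*\big[Z\,1\{Z<e^{-k_0}\}\big]\le e^{-k_0}.
$$

Let $\mathcal G$ be the event that $|S\cap I_2|\le2\gamma s$ and that the matrix $(\mathbf y,X_S)$ has operator norm at most $C\sqrt n$. By binomial concentration and the standard norm bound for Gaussian matrices, it fails with probability at most $e^{-cs}$. Since $\min(1,x)\le x^\epsilon$,

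$$
\Pr(A)\le e^{-cs}+e^{-k_0}+e^{\epsilon k_0}\,\mathbb E[1_{\mathcal G}Z_A^\epsilon]. \tag{15}
$$

**Step 3: integrating out the covariates outside $S$.** Condition on $(\theta,\mathbf y,X_S)$, and suppose that $\mathcal G$ holds. This fixes $\mathbf h$, with $|\mathbf h|\le C\sqrt n$. The columns outside $S$ remain independent standard Gaussian vectors.

Fix $\theta'$ with support $S'$, and put $T=S\cap S'$. The ratio $L_{\theta'}$ depends only on $(\mathbf y,X_{S'})$. So the conditional expectation of $1_AL_{\theta'}$ equals $L_{\theta'_T}\,q$. Here $q$ is the probability of $A$ when $X_{S'\setminus T}$ is drawn from its conditional law under $\theta'$ given $(\mathbf y,X_T)$.

Under that law, $\mathbf h'$ is Gaussian with covariance at most $I$. Its mean is $(\mathbf y,X_T)(I+E')^{-1}\mathbf c$, where $I+E'$ is the covariance of $(y,x_T)$ under $\theta'$ and $\mathbf c=(0,\bar aw'_T,v'_T)$.

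If $|T|<k_0$, then by (13) this mean has norm at most $C\sqrt n\,p^{-3c_1/2}$. Its inner product with $\mathbf h$ is therefore $o(np^{-c_1})$. A Gaussian tail bound gives $q\le q_{|T|}$, where

$$
q_k=2\exp(-cnp^{-2c_1})\ \text{ for }k<k_0,\qquad q_k=1\ \text{ for }k\ge k_0 .
$$

**Step 4: summation.** For each $k$, there are at most $\binom sk(2J+2)^k$ pairs $(T,\theta'_T)$ with $T\subseteq S$ and $|T|=k$. Each has prior probability at most $(4s/p)^k=(4e^{-\ell_0})^k$. Conditional Jensen's inequality, the subadditivity of $x\mapsto x^\epsilon$, and (14) give

$$
\mathbb E[1_{\mathcal G}Z_A^\epsilon]\le\sum_{k\ge0}q_k^\epsilon\binom sk\big(C_Je^{-2\epsilon^2\ell_0}\big)^k\le\sum_{k\ge0}q_k^\epsilon\binom sk\big(C_Jp^{-6c_1}\big)^k .
$$

The last step uses $\ell_0\ge\eta\ell$.

For $k\ge k_0$ we have $\binom sk\le(ep^{3c_1})^k$. These terms sum to at most $e^{-3k_0}$ for large $p$.

The terms with $k<k_0$ sum to at most $2\exp(Ck_0\ell-c\epsilon np^{-2c_1})$. This is also at most $e^{-3k_0}$, because $np^{-2c_1}\ge k_0p^{c_1}$.

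By (15), $\Pr(A)\le3e^{-k_0}\le\exp(-p^{c_1})$. ∎

### D.4 Proof of Theorem 5 in cases (B) and (C)

Only property 2 remains. The exponent $c_1$ does not depend on $J$, so we can choose $J\ge2/c_1$.

Change the laws of the $m_j$, $j\in I_2$, one at a time. At step $j$, let $D$ be the data without column $j$. By (12), that column equals $m_jH+\boldsymbol\xi_j$, where $H=\vartheta\mathbf h\sim\mathcal N_n(0,\vartheta^2I)$. The pair $(D,H)$ is independent of $(m_j,\boldsymbol\xi_j)$.

Apply Lemma 2 with $R_0=n\vartheta^2p^{-c_1}\le C\ell p^{-c_1}$. By Lemma 5 and (11),

$$
d_{\rm TV}^2\le C(\ell p^{-c_1})^{2J}+p^{C}\exp(-p^{c_1}/2)\le p^{-3}
$$

for large $p$. There are fewer than $p$ steps, so the total distance tends to zero. ∎

### D.5 Proof of Theorem 1

The upper bounds follow from Theorems 3 and 4, together with the comparison of $\bar\Delta$ and $\Delta$ in Section 3.1.

*Lower bounds for estimation.* Whenever Theorem 5 applies, the two-prior bound gives

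$$
\liminf\mathcal R\ge\liminf\frac{\varpi_1-\varpi_0}{2s}>0 .
$$

Case (C) proves the lower bound in (a). For (b), suppose that $s\lambda^2/\Delta$ does not tend to infinity. Then (A) or (B) holds along a subsequence, so $\mathcal R$ does not tend to zero.

*Lower bound for testing.* Take the priors of Theorem 5, and choose $\lfloor s-(\varpi_0+\varpi_1)/2\rfloor$ of the independent covariates in property 3. Add $\lambda$ times their sum to $y$. This is a fixed transformation of the data, so the two laws remain asymptotically indistinguishable.

With high probability, the new coefficient vector is $s$-sparse under $\Pi_0$. Under $\Pi_1$ it has, with high probability, between $s+cs$ and $2s$ nonzero entries, each of size at least $\lambda\sigma$. Hence $\rho_*^2\ge cs\lambda^2$ for large $p$.

Every subsequence has a further subsequence along which $\delta$ converges and the same term of $\Delta$ is the larger one. If $\delta\to0$ along it, use (A) or (B) with $s\lambda^2=\Delta$. If $\delta\to\delta_0>0$, use (C) with $s\lambda^2=\delta_0$. Thus $\liminf\rho_*^2/\Delta>0$. ∎

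## References

Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. *Proc. FOCS*.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47. arXiv:1703.00167.

Carpentier, A. and Verzelen, N. (2021). Optimal sparsity testing in linear regression model. *Bernoulli* 27. arXiv:1901.08802.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chen, X. (2019). Uniformly consistently estimating the proportion of false null hypotheses via Lebesgue–Stieltjes integral equations. *J. Multivariate Anal.* 173.

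Chen, X. (2025). Uniformly consistent proportion estimation for composite hypotheses via integral equations: "the case of location-shift families". arXiv:2503.16590.

Fan, Z., Shen, Y., Wang, H. and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. B* 70.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lopes, M. E. (2013). Estimating unknown sparsity in compressed sensing. *Proc. ICML*. arXiv:1204.4227.

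Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.

Reeves, G. and Gastpar, M. (2012). The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing. *IEEE Trans. Inform. Theory* 58.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Proc. COLT*.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.
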